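\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Poly}{\mathsf{Poly}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Bet}{\mathsf{Bet}}
\newcommand{\Sinf}{S_{\mathsf{Inf}}}
\newcommand{\Sfin}{S_{\mathsf{Fin}}}
\newcommand{\Sany}{S_{\mathsf{Any}}}

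\title{An Exact Soundness Criterion for Polynomial\\ Lazy Streett Supermartingales over Program MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy Streett supermartingales certify almost-sure $\omega$-regular properties without being non-negative everywhere. Takisaka, Qing and Zhang proved the polynomial ones sound over program MDPs, which model programs with finitely many fixed sampling distributions, provided that these distributions are relatively well-behaved. We show that this hypothesis excludes the normal, exponential and Poisson distributions, and we replace it by a necessary and sufficient one. Certificates of degree at most $k$ in each variable are sound over all program MDPs with given sampling distributions if and only if each distribution is \emph{balanced} over polynomials of degree at most $k$. Balance says that Jensen's inequality for the exponential function survives a fixed cap. A finite moment of order $2k$ implies it, and no moment of lower order does. For regularly varying tails, any tail index above $k$ suffices. In particular, polynomial certificates of every degree are sound whenever all moments are finite. We also prove their soundness under state-dependent multivariate log-concave sampling. Finally, we answer a question of the same authors: these certificates do not witness positive recurrence, even with a constant ranking gap.
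\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Background: supermartingales that may become negative.}
A common way to verify a probabilistic program is to exhibit a function of the program state that does not increase in expectation, and that decreases at designated states. Ranking supermartingales prove termination in this way~\cite{CS13}, and Streett supermartingales (SSMs) prove $\omega$-regular properties~\cite{AGR24,KU26}. These functions are required to be non-negative. This is inconvenient for template-based synthesis, since a natural polynomial candidate often becomes negative when a loop exits.

\emph{Lazy} certificates relax the requirement. They must be non-negative where they are supposed to decrease. Elsewhere they may be negative, as long as they then stay negative until progress has been made. Linear lazy certificates for termination were introduced by Takisaka, Zhang, Wang and Liu~\cite{TZWL24}. Takisaka, Qing and Zhang~\cite{TQZ26} extended them to polynomial templates and Streett conditions, and reported a gain of at least $20$ percentage points in verification success on their benchmarks.

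\paragraph{Challenge: which sampling distributions are safe?}
Laziness is unsound in general~\cite{CGNZZ23,TZWL24}. A very negative value, reached with a very small probability, can pay for an expected decrease that the run never experiences. Every soundness theorem must therefore restrict the randomness of the program.

The main theorem of~\cite{TQZ26} (Theorem~5.2 there) assumes that all sampling distributions are \emph{relatively well-behaved} over polynomials, and that paper verifies the assumption for bounded support. It does not reach much further. We show that it forces tails thinner than $\exp(-t^m)$ for every $m$ (Proposition~\ref{prop:rwb}). Hence the theorem does not apply to a program that samples a normal, exponential, geometric or Poisson variable. This leaves open whether such programs have unsound certificates, and more generally where soundness ends.

\paragraph{Contributions.}
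We locate this boundary. The certificates and the program model are those of~\cite{TQZ26}. Table~\ref{tab:comparison} compares the results.

First, we introduce \emph{balanced} distributions (Definition~\ref{def:balanced}) and prove our main result, Theorem~\ref{thm:main}. Fix $k\ge1$ and a finite set $Q$ of distributions. Lazy SSMs of degree at most $k$ in each variable are sound over all program MDPs that sample from $Q$ \emph{if and only if} every member of $Q$ is balanced over polynomials of degree at most $k$. Balance remains necessary if one only considers constant ranking gaps, and also if one only considers termination.

Second, we make the criterion concrete. It is equivalent to an inequality between a truncated mean, a truncated second moment and a tail probability (Proposition~\ref{prop:tail}). A finite moment of order $2k$ implies it (Proposition~\ref{prop:moment}), and this cannot be weakened to integrability of any function that is $o(|x|^{2k})$ (Proposition~\ref{prop:sharp}). For regularly varying tails, such as Pareto and Student tails, an index greater than $k$ is enough (Proposition~\ref{prop:rv}). Thus the hypothesis of~\cite[Theorem~5.2]{TQZ26} can be replaced by finiteness of all moments.

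Third, our soundness proof works for arbitrary MDPs and measurable certificates whose one-step distributions are uniformly balanced (Theorem~\ref{thm:general}). This covers polynomial certificates under multivariate log-concave sampling with state-dependent parameters (Corollary~\ref{cor:logconcave}), which program MDPs cannot express directly.

Finally, \cite[Remark~5.10]{TQZ26} asks whether polynomial lazy SSMs with a constant ranking gap witness positive recurrence. A small example shows that they do not (Proposition~\ref{prop:positive}).

\begin{table}[t]
\centering
\caption{Soundness results for polynomial lazy SSMs; $k$ bounds the degree in each variable.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Takisaka, Qing and Zhang~\cite{TQZ26} & This paper\\
\midrule
Hypothesis on sampling & Relative well-behavedness & Balance over $\Poly_k$\\
Status of the hypothesis & Sufficient & Necessary and sufficient\\
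Verified for & Bounded support & Finite $2k$-th moment, or\\
 & & regularly varying tail of index $>k$\\
State-dependent sampling & Outside the model & Sound if log-concave\\
\bottomrule
\end{tabular}
\end{table}

\medskip
Section~\ref{sec:summary} outlines the ideas and Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:balanced} studies balanced distributions, and Section~\ref{sec:soundness} proves the main theorem. Section~\ref{sec:extensions} treats extensions and positive recurrence. Related work and conclusions are in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

\section{Summary of Technical Key Points}\label{sec:summary}

\subsection{From Relatively Well-Behaved to Balanced Distributions}

It helps to view the certificate as the capital of a gambler. Each sampling instruction is a bet that is at best fair, each visit to a ranked state costs a fee, and negative capital means ruin. The certificate is sound if the gambler cannot pay infinitely many fees and avoid ruin. With a polynomial template, the coefficients of a bet may be stored in other program variables. So the gambler can choose any centered polynomial $f(\xi)$ of the next sample $\xi$, up to the degree bound, and can choose its scale.

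A centered bet $Z$ always satisfies $\bbE[e^{-Z}]\ge1$, by Jensen's inequality. This may hold only because of a rare and enormous loss. Such a loss hurts the gambler no more than a moderate loss that is already ruinous. We therefore cap the exponential, and ask for one constant $K$ such that
\begin{equation}\label{eq:informal}
\bbE\bigl[\min\{e^{-Z},K\}\bigr]\ge1\qquad\text{for all available centered bets }Z.
\end{equation}
This is balance. Relative well-behavedness bounds the expected loss below zero by a multiple of its probability. Balance instead lets ordinary fluctuations of the bet compensate for that loss, which is why it tolerates unbounded support.

\subsection{One Exponential Process for Both Directions}

The proof in~\cite{TQZ26} turns a lazy certificate $\eta$ into a non-negative one, $(\eta^+)^\theta$. We work with the product of the capped exponentials of successive bets.

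If \eqref{eq:informal} holds, this product is a submartingale, and it is bounded until the winnings leave a given interval. It follows that the probability of doubling the capital before ruin is bounded away from $1$, uniformly in the past. A zero--one law then shows that the total winnings converge on runs that avoid ruin. They can finance only finitely many fees.

If \eqref{eq:informal} fails for every $K$, the same product is a supermartingale for suitable bets. These bets win one unit before losing one unit, with probability as close to $1$ as we like. Playing better and better bets pays the fees forever, and this gives an unsound certificate.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\calD(X)$ for the probability distributions on $X$, and $f^+,f^-$ for the positive and negative parts of $f$. The space of real univariate polynomials of degree at most $k$ is $\Poly_k$. Moments are absolute moments. A statement $\int f\,dp\le b$ with $b\in\bbR$ means that $\int f^+dp<\infty$ and that the integral, which may be $-\infty$, is at most $b$. Remark~\ref{rem:finite} treats the convention in which integrals must be finite.

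\subsection{MDPs and Program MDPs}

An MDP $\calM=(S,\Act,P,S_I)$ has measurable spaces of states and actions, a transition kernel $P\colon S\times\Act\to\calD(S)$, and initial states $S_I$. A scheduler measurably chooses the action $a_t$ from the history. Together with an initial state, it determines the law of the run $s_0s_1\ldots$. We let $\calF_t$ be generated by $s_0,a_0,\dots,s_t,a_t$, so that $s_{t+1}$ has conditional law $P(s_t,a_t)$ given $\calF_t$. The MDP satisfies a property \emph{almost surely} if the property has probability $1$ for all schedulers and initial states. An \emph{invariant} is a measurable set $\Inv\supseteq S_I$ with $P(s,a)(\Inv)=1$ for all $s\in\Inv$ and $a\in\Act$.

\begin{definition}[{program MDP \cite[Definition~3.1]{TQZ26}}]
Let $Q\subseteq\calD(\bbR)$ be finite. A \emph{program MDP over $Q$} has states $S=L\times\bbR^n$, with $L$ a finite set of locations. Each $P(s,a)$ is a product of a distribution on $L$ and $n$ distributions on $\bbR$, and at most one factor is not a Dirac measure. A non-Dirac factor on $\bbR$ belongs to $Q$. A non-Dirac factor on $L$ belongs to a fixed finite subset of $\calD(L)$.
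\end{definition}

\subsection{Lazy Streett Supermartingales}

A \emph{Streett pair} consists of disjoint measurable sets $\Sfin,\Sinf\subseteq S$, and $\Sany$ denotes the remaining states. A run satisfies the pair if it visits $\Sfin$ finitely often or $\Sinf$ infinitely often. We speak of a \emph{termination pair} if $\Sany=\emptyset$ and $\Sinf$ is closed under transitions. For measurable $\eta\colon S\to\bbR$, the \emph{pre-expectation} is $\bbX_a\eta(s)=\int\eta\,dP(s,a)$.

\begin{definition}[{lazy SSM \cite[Definition~5.1]{TQZ26}}]\label{def:lazy}
A measurable $\eta\colon S\to\bbR$ is a \emph{lazy SSM} for $(\Sfin,\Sinf)$ if there are an invariant $\Inv$ and a non-increasing $c\colon[0,\infty)\to(0,\infty)$ such that, for all $a\in\Act$:
\begin{itemize}
\item if $s\in\Inv\cap\Sfin$, then $\eta(s)\ge0$ and $\bbX_a\eta(s)\le\eta(s)-c(\eta(s))$;
\item if $s\in\Inv\cap\Sany$, then $\bbX_a\eta(s)\le\eta(s)$, and $\eta(s)<0$ implies $P(s,a)(\eta<0)=1$.
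\end{itemize}
\end{definition}

We call $c$ the \emph{ranking gap}. The last implication is called \emph{stability at negativity}. On $L\times\bbR^n$, we call $\eta$ \emph{polynomial} if every $\eta(\ell,\cdot)$ is a polynomial. It has \emph{individual degree at most $k$} if these polynomials have degree at most $k$ in each variable separately. Total degree at most $k$ implies this.

We use textbook facts about martingales~\cite{Williams91}: convergence of bounded submartingales, optional stopping for non-negative supermartingales, and L\'evy's zero--one law. The last says that $\bbP(H\mid\calF_t)\to\mathbf 1_H$ a.s.\ for $H\in\sigma(\bigcup_t\calF_t)$.

\section{Balanced Distributions and Their Coverage}\label{sec:balanced}

This section concerns distributions only. It has three parts.
\begin{itemize}
\item We determine how restrictive the hypothesis of~\cite{TQZ26} is (Proposition~\ref{prop:rwb}).
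\item We define balance and give an equivalent tail condition (Proposition~\ref{prop:tail}).
\item We verify balance under moment and regularity assumptions, and show that the moment assumption is optimal (Propositions~\ref{prop:moment}--\ref{prop:rv}).
\end{itemize}
For $p\in\calD(\bbR)$ we write $G(t)=p(|x|>t)$, and $\xi$ denotes a sample from $p$.

\subsection{A Recap: Relatively Well-Behaved Distributions and Their Limitation}

Following \cite[Definition~4.8]{TQZ26}, $p$ is \emph{relatively well-behaved over polynomials} if the following holds. For each multivariate polynomial $g$ and each of its variables, there are $C_1\in(0,1)$ and $C_2>0$ such that every univariate $f$ obtained by fixing the other variables of $g$ satisfies
\begin{equation}\label{eq:rwb}
p(f<0)\le C_1\quad\Longrightarrow\quad\int f^-dp\le C_2\,p(f<0)\int f\,dp .
\end{equation}

\begin{proposition}\label{prop:rwb}
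If $p$ is relatively well-behaved over polynomials, then for every $m\in\bbN$ we have $G(t)\le\exp(-t^m)$ for all large $t$. In particular, all moments of $p$ are finite.
\end{proposition}

\begin{proof}
We may assume that the support is unbounded. Let $j\in\bbN$ and suppose that $m_j=\int x^{2j}dp$ is finite, as it is for $j=0$. Take $g(x,y)=x^{2j}(1-yx^2)$ and $f_t(x)=g(x,t^{-2})$. Then $p(f_t<0)=G(t)$ and $\int f_t\,dp\le m_j$. For large $t$, \eqref{eq:rwb} gives
\[
\int f_t^-\,dp\le C_2\,m_j\,G(t).
\]
This implies $m_{j+1}<\infty$. By induction, the displayed bound holds for every $j$, with constants depending on $j$.

Let $j\ge1$. For $|x|>t$ we have $f_t^-(x)\ge2t^{2j-1}(|x|-t)$. So the function $H(t)=\int(|x|-t)^+dp=\int_t^\infty G(u)\,du$ satisfies $H(t)\le Ct^{1-2j}G(t)$ for some $C>0$ and all large $t$. Since $H'=-G$ almost everywhere, integrating $(\log H)'\le-t^{2j-1}/C$ gives $H(t)=O(\exp(-t^{2j}/(2jC)))$. Finally $G(t+1)\le H(t)$, and we may choose $2j>m$.
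\end{proof}

The normal, exponential, geometric and Poisson distributions all violate the conclusion for $m=3$.

\subsection{Balanced Distributions and Their Tail Characterization}

\begin{definition}[balance]\label{def:balanced}
Let $K>1$. A real random variable $Z$ is \emph{$K$-balanced} if it is integrable and
\[
\bbE\bigl[\min\{e^{-\lambda(Z-\bbE Z)},K\}\bigr]\ge1\qquad\text{for all }\lambda>0 .
\]
A distribution $p$ is \emph{balanced over $\Poly_k$} if there is $K>1$ such that $f(\xi)$ is $K$-balanced for every $f\in\Poly_k$ with $\int f^+dp<\infty$.
\end{definition}

Constants are $K$-balanced for all $K>1$, and increasing $K$ preserves balance. Polynomials with $\int f^+dp=\infty$ are exempt because they cannot occur in an inequality of Definition~\ref{def:lazy}.

For $r>0$ let $[z]_r=\max\{-r,\min\{z,r\}\}$. For an integrable $Z$ with mean zero, put
\[
A(r)=\bbE\,[Z]_r,\qquad U(r)=\bbE\,[Z]_r^2,\qquad F(r)=\bbP(Z<-r).
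\]
Since $[z]_r=z+(z+r)^--(z-r)^+$, we have
\begin{equation}\label{eq:basic}
A(r)=\bbE(Z+r)^--\bbE(Z-r)^+,\qquad A(r)^2\le U(r),\qquad r^2F(r)\le U(r).
\end{equation}
Consider the condition
\begin{equation}\label{eq:tail}
A(r)\le\sqrt{C\,U(r)F(r)}\qquad\text{for all }r>0 .
\end{equation}
The ratio $A/\sqrt{UF}$ comes from work of Kesten and Maller on random walks~\cite{KM97}. Condition \eqref{eq:tail} for $Z$ at $r$ is the same as the condition for $Z/r$ at $1$.

\begin{proposition}\label{prop:tail}
Let $Z$ be integrable with mean zero.
\begin{enumerate}[label=(\alph*)]
\item If $Z$ is $K$-balanced, then \eqref{eq:tail} holds with $C=4K^2$.
\item If \eqref{eq:tail} holds, then $Z$ is $K$-balanced for a $K$ that depends only on $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both properties are invariant under multiplying $Z$ by a positive constant.

(a) We may take $r=1$ and drop it from the notation, and we may assume $A>0$. Let $0<\lambda\le1$ and $w=[z]_1$. Then
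\[
\min\{e^{-\lambda z},K\}\le1-\lambda w+\lambda^2w^2+K\mathbf 1_{z<-1}.
\]
For $z\ge-1$ this follows from $w\le z$ and $e^u\le1+u+u^2$ on $[-1,1]$. For $z<-1$ it is immediate. Taking expectations and using balance gives $\lambda A-\lambda^2U\le KF$. If $A\le2U$, the choice $\lambda=A/(2U)$ gives $A^2\le4KUF$. Otherwise $\lambda=1$ gives $A/2\le KF$, so $A^2\le4K^2F^2\le4K^2UF$.

(b) It suffices to treat $\lambda=1$. Choose $r\ge2$ so large that $\kappa=e^r-1-3r/2$ is at least $Cr/2$, and let $K=e^r$. With $w=[z]_r$ we claim
\[
\min\{e^{-z},K\}\ge1-w+\frac{w^2}{2r}+\kappa\mathbf 1_{z<-r}.
\]
For $z<-r$ this is an equality. For $z>r$ the right side is $1-r/2\le0$. For $|z|\le r$, Taylor's formula gives
\[
e^{-z}-1+z=z^2\int_0^1(1-u)e^{-uz}du\ \ge\ z^2\,\frac{e^{-r}-1+r}{r^2}\ \ge\ \frac{z^2}{2r}.
\]
Take expectations and apply the inequality of arithmetic and geometric means:
\[
\bbE\min\{e^{-Z},K\}\ge1-A(r)+\frac{U(r)}{2r}+\kappa F(r)\ge1-A(r)+\sqrt{C\,U(r)F(r)}\ge1.\qedhere
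\]
\end{proof}

Thus, if $p$ has a finite $k$-th moment, it is balanced over $\Poly_k$ exactly when \eqref{eq:tail} holds with one constant for all centered $f(\xi)$, $f\in\Poly_k$. For example, a symmetric $Z$ has $A\equiv0$. So every symmetric integrable $p$ is balanced over $\Poly_1$.

\subsection{Coverage: Moments and Heavy Tails}

\begin{lemma}\label{lem:l1l2}
Let $Z$ have mean zero and satisfy $\|Z\|_2\le B\|Z\|_1<\infty$, where $B\ge1$. Then $Z$ is $K$-balanced for a $K$ that depends only on $B$.
\end{lemma}

\begin{proof}
We prove \eqref{eq:tail} with $C=256B^4$. By scaling we take $r=1$, and we may assume $\sigma=\|Z\|_2>0$. We have $\bbE Z^-=\|Z\|_1/2\ge\sigma/(2B)$. The Paley--Zygmund inequality $\bbP(W>\bbE W/2)\ge(\bbE W)^2/(4\bbE W^2)$ for $W=Z^-$ gives
\[
\bbP\Bigl(Z<-\frac{\sigma}{4B}\Bigr)\ge\frac1{16B^2}.
\]
If $\sigma\ge4B$, then $F\ge1/(16B^2)$, so $A^2\le U\le16B^2UF$. If $\sigma<4B$, then $U\ge\sigma^2/(256B^4)$. In that case \eqref{eq:basic} and Cauchy--Schwarz give
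\[
A\le\bbE\bigl[|Z|;Z<-1\bigr]\le\sigma\sqrt F\le\sqrt{256B^4\,UF}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:moment}
Let $p$ be a probability measure on any space, and let $V$ be a finite-dimensional subspace of $L^2(p)$ containing the constants. Then there is $K$ such that every member of $V$ is $K$-balanced under $p$. In particular, every $p\in\calD(\bbR)$ with a finite moment of order $2k$ is balanced over $\Poly_k$.
\end{proposition}

\begin{proof}
The $L^1$ and $L^2$ norms are equivalent on $V$. Apply Lemma~\ref{lem:l1l2} to $f-\int f\,dp\in V$.
\end{proof}

No weaker moment assumption implies balance.

\begin{proposition}\label{prop:sharp}
Let $k\ge1$, and let $\varphi\colon\bbN\to[0,\infty)$ satisfy $\varphi(t)/t^{2k}\to0$. There is a distribution $p$ on $\bbN$ with a finite $k$-th moment and $\int\varphi\,dp<\infty$ that is not balanced over $\Poly_k$.
\end{proposition}

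\begin{proof}
For positive integers $a_1<a_2<\cdots$, put $w_n=a_n^k$ and $q_n=n!/w_n^2$. Choosing each $a_n$ large enough in turn, we can ensure
\[
w_{n+1}\ge4w_n,\qquad q_{n+1}\le q_n/2,\qquad q_nw_n\le2^{-n},\qquad q_n\varphi(a_n)\le2^{-n}.
\]
Let $p$ have mass $q_n$ at $a_n$ and the remaining mass at $0$. Then $\int\varphi\,dp<\infty$ and $m=\int x^kdp\le1$.

Let $Z=m-\xi^k$, let $n\ge2$, and take $r=w_{n-1}$. Then $Z\le1\le r$, and $Z<-r$ holds exactly when $\xi\ge a_n$. Hence $F(r)\le2q_n$, and by \eqref{eq:basic},
\[
A(r)\ge q_n(w_n-m-w_{n-1})\ge q_nw_n/2 .
\]
Using $Z^2\le1+\xi^{2k}$ and $r^2F(r)\le w_{n-1}^2q_{n-1}=(n-1)!$, we also get
\[
U(r)\le1+\sum_{j=1}^{n-1}j!+(n-1)!\le4\,(n-1)! .
\]
Therefore $A(r)^2/(U(r)F(r))\ge n/32$. So \eqref{eq:tail} fails for every $C$, and Proposition~\ref{prop:tail}(a) applies.
\end{proof}

The choice $\varphi(t)=t^{2k}/\log(2+t)$ gives an unbalanced distribution whose moments of all orders below $2k$ are finite. Its support is very sparse. A regular tail can be much heavier and still be balanced.

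\begin{proposition}\label{prop:rv}
Let $\alpha>k\ge1$. Suppose that $G$ is positive and that $G(\lambda t)/G(t)\to\lambda^{-\alpha}$ as $t\to\infty$, for all $\lambda>0$. Then $p$ is balanced over $\Poly_k$.
\end{proposition}

\begin{proof}
We use Karamata's theorem~\cite{BGT87} in this form: for $0<\beta<\alpha$, the moment of order $\beta$ is finite and $\int_{|x|>t}|x|^\beta dp=O(t^\beta G(t))$ as $t\to\infty$.

Suppose that $p$ is not balanced. By Proposition~\ref{prop:tail}(b) and scaling, there are $f_n\in\Poly_k$ with $\int f_n\,dp=0$ whose quantities $A_n,U_n,F_n$ at $r=1$ satisfy $A_n>\sqrt{nU_nF_n}$. By \eqref{eq:basic}, $F_n>0$ and
\begin{equation}\label{eq:rvsmall}
F_n<1/n,\qquad\sqrt n\,F_n<A_n .
\end{equation}

\emph{Step 1: $f_n\to0$.} The support of $p$ is infinite, so $\|\cdot\|_{L^1(p)}$ is a norm on $\Poly_k$. Suppose that $f_n\not\to0$. Along a subsequence, $\|f_n\|\to\gamma\in(0,\infty]$ and $f_n/\|f_n\|\to h$, where $h$ is nonzero and has mean zero.

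If $\gamma=\infty$, then $f_n\to-\infty$ on the set $\{h<0\}$. This set has positive probability, which contradicts $F_n\to0$.

If $\gamma<\infty$, let $f=\gamma h$. Fatou's lemma gives $p(f<-1)=0$. Since $f$ is not constant and the support is unbounded, $p(f>1)>0$. Then $A_n\to-\int(f-1)^+dp<0$, which contradicts $A_n>0$.

\emph{Step 2: rescaling.} Each $f_n$ is non-constant. By Step~1, for large $n$ there is $t_n$ with $\max_{|x|\le t_n}|f_n(x)|=1$, and $t_n\to\infty$. The polynomials $g_n(y)=f_n(t_ny)$ have maximum modulus $1$ on $[-1,1]$, so their coefficients are bounded. Pass to a subsequence with $g_n\to g$. Then $g(0)=0$ and $\max_{[-1,1]}|g|=1$, so $g$ is not constant. Also $|f_n(x)|\le B(|x|/t_n)^k$ for $|x|>t_n$, with $B$ independent of $n$.

\emph{Step 3: the negative part is negligible.} Choose $q>1$ with $kq<\alpha$. Since $\{f_n<-1\}\subseteq\{|x|>t_n\}$, H\"older's inequality and Karamata's theorem give
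\[
A_n\le\int(f_n+1)^-dp\le\Bigl(\int_{|x|>t_n}|f_n|^qdp\Bigr)^{1/q}F_n^{1-1/q}=O\bigl(G(t_n)^{1/q}F_n^{1-1/q}\bigr).
\]
With \eqref{eq:rvsmall}, this yields $F_n=o(G(t_n))$. Substituting back, $\int(f_n+1)^-dp=o(G(t_n))$.

\emph{Step 4: the positive part is not.} Choose $\rho\ge1$ with $|g(y)|\ge3$ for $|y|\ge\rho$. For large $n$ we have $|f_n(x)|\ge2$ whenever $\rho t_n<|x|\le2\rho t_n$. Hence
\[
\int(f_n-1)^+dp\ge G(\rho t_n)-G(2\rho t_n)-F_n=\bigl(\rho^{-\alpha}(1-2^{-\alpha})+o(1)\bigr)G(t_n).
\]
By \eqref{eq:basic}, $A_n<0$ for large $n$, a contradiction.
\end{proof}

The Pareto distribution on $[1,\infty)$ with $G(t)=t^{-\alpha}$ is therefore balanced over $\Poly_k$ if and only if $\alpha>k$. Indeed, for $\alpha\le k$ the polynomial $-x^k$ has integral $-\infty$.

\section{The Exact Soundness Criterion}\label{sec:soundness}

We first state the main theorem. Its proof has three parts.
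\begin{itemize}
\item A process with balanced increments converges on the paths where it is bounded below (Theorem~\ref{thm:convergence}).
\item This gives soundness over arbitrary MDPs with balanced transitions (Theorem~\ref{thm:general}).
\item Every unbalanced distribution yields an unsound certificate (Theorem~\ref{thm:converse}).
\end{itemize}

\subsection{Statement of the Main Theorem}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and let $Q\subseteq\calD(\bbR)$ be finite. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every $p\in Q$ is balanced over $\Poly_k$.
\item Whenever a program MDP over $Q$ admits a lazy SSM of individual degree at most $k$ for a Streett pair, it satisfies that pair almost surely.
\item Statement (ii) holds for lazy SSMs with ranking gap $c\equiv1$.
\item Statement (ii) holds for termination pairs.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:moments}
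Let $k\ge1$ and let $Q\subseteq\calD(\bbR)$ be finite.
\begin{enumerate}[label=(\alph*)]
\item Statement (ii) holds if each $p\in Q$ has a finite moment of order $2k$, or has a regularly varying tail of index greater than $k$.
\item Statement (ii) fails for some $Q=\{p\}$ where $p$ has finite moments of all orders below $2k$.
\item Polynomial lazy SSMs of all degrees are sound over all program MDPs over $Q$ if and only if all moments of all $p\in Q$ are finite.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) combine Theorem~\ref{thm:main} with Propositions~\ref{prop:moment}--\ref{prop:rv}. Sufficiency in (c) follows from (a). If the moment of order $2j$ of $p$ is infinite, then $-x^{2j}$ has zero positive part and is not integrable. So $p$ is not balanced over $\Poly_{2j}$.
\end{proof}

By Proposition~\ref{prop:rwb}, part (c) strictly contains \cite[Theorem~5.2]{TQZ26}.

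\subsection{A Convergence Theorem for Balanced Increments}

\begin{theorem}\label{thm:convergence}
Let $(M_t)$ be a real-valued process adapted to a filtration $(\calF_t)$, and let $K>1$. Suppose that for all $t\in\bbN$ and $\lambda>0$,
\begin{equation}\label{eq:condbalance}
\bbE\bigl[\min\{e^{-\lambda(M_{t+1}-M_t)},K\}\bigm|\calF_t\bigr]\ge1\qquad\text{a.s.}
\end{equation}
Then almost surely either $M_t$ converges to a finite limit or $\liminf_tM_t=-\infty$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:condbalance} also holds for a positive $\calF_t$-measurable $\lambda$. This is clear if $\lambda$ takes countably many values, and follows in general by bounded convergence.

Fix $N\in\bbN$, $a\in\mathbb Q$ and $b\in\mathbb Q\cup\{\infty\}$. Define
\[
H=\{M_u>a\text{ for all }u\ge N\}\cap\{\limsup_uM_u\ge b\},\qquad E_t=\{M_t>a,\ 2M_t-a<b\}.
\]
With $\delta=(1-e^{-1})/(eK)$, we claim that for all $t\ge N$,
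\begin{equation}\label{eq:claim}
\bbP(H\mid\calF_t)\le1-\delta\qquad\text{a.s.\ on }E_t .
\end{equation}

Let $r=M_t-a$ on $E_t$, and $r=1$ elsewhere. Let $\tau=\inf\{u>t:|M_u-M_t|\ge r\}$. For $u\ge t$ put
\[
Y_u=\prod_{j=t}^{(u\wedge\tau)-1}\min\{e^{-(M_{j+1}-M_j)/r},K\}.
\]
Then $Y_t=1$, and $(Y_u)_{u\ge t}$ is a submartingale by \eqref{eq:condbalance}. Removing the caps gives $Y_u\le e^{-(M_{u\wedge\tau}-M_t)/r}$. So $Y_u\le e$ for $u<\tau$, and $Y_u\le eK$ for all $u$. Hence $Y_u$ has a limit $Y_\infty\le eK$ with $\bbE[Y_\infty\mid\calF_t]\ge1$.

On $H\cap E_t$ we have $\limsup_uM_u\ge b>M_t+r$, so $\tau$ is finite. We also have $M_\tau>a=M_t-r$. Therefore $M_\tau\ge M_t+r$, and $Y_\infty\le e^{-1}$. It follows that on $E_t$,
\[
1\le\bbE[Y_\infty\mid\calF_t]\le e^{-1}+eK\bigl(1-\bbP(H\mid\calF_t)\bigr).
\]
This is \eqref{eq:claim}.

By L\'evy's zero--one law, $\bbP(H\mid\calF_t)\to1$ a.s.\ on $H$. So a.s.\ on $H$, only finitely many $E_t$ occur, which means
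\begin{equation}\label{eq:eventually}
2M_t-a\ge b\qquad\text{for all large }t .
\end{equation}
Discard the exceptional null sets of all the countably many triples $(N,a,b)$. Take a remaining path with $\underline M=\liminf_tM_t>-\infty$, and let $\overline M=\limsup_tM_t$. Whenever $a<\underline M$ and $b\le\overline M$, the path lies in $H$ for some $N$, so \eqref{eq:eventually} holds. This is impossible for $b=\infty$, so $\overline M$ is finite. It then gives $2\underline M-a\ge b$. Letting $a\uparrow\underline M$ and $b\uparrow\overline M$, we get $\underline M\ge\overline M$.
\end{proof}

\subsection{Soundness under Balanced Transitions}

\begin{theorem}\label{thm:general}
Let $\calM$ be any MDP, and let $\eta$ be a lazy SSM for $(\Sfin,\Sinf)$ with invariant $\Inv$. Put
\[
R=\{s\in\Inv\setminus\Sinf:\eta(s)\ge0\}.
\]
Suppose there is $K>1$ such that, for all $s\in R$ and $a\in\Act$, the variable $\eta(s')$ with $s'\sim P(s,a)$ is $K$-balanced. Then $\calM$ satisfies $(\Sfin,\Sinf)$ almost surely.
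\end{theorem}

\begin{proof}
Fix a scheduler and an initial state, and let $X_t=\eta(s_t)$. If $s_t\in R$, the pre-expectation is finite, because balanced variables are integrable. In that case put
\[
D_t=X_t-\bbX_{a_t}\eta(s_t)\ge0,\qquad\Delta_t=X_{t+1}-\bbX_{a_t}\eta(s_t).
\]
If $s_t\notin R$, put $D_t=\Delta_t=0$. The process $M_t=\sum_{j<t}\Delta_j$ is adapted and satisfies \eqref{eq:condbalance}.

Almost surely, a run has three properties. It stays in $\Inv$. Whenever $s_t\in\Sany$ and $X_t<0$, it has $X_{t+1}<0$. And it satisfies the conclusion of Theorem~\ref{thm:convergence}. Suppose that such a run violates the Streett pair. Then it visits $\Sfin$ infinitely often, and there is $N$ with $s_t\notin\Sinf$ for all $t\ge N$.

If $X_t<0$ for some $t\ge N$, then $s_t\notin\Sfin$, so $s_t\in\Sany$ and $X_{t+1}<0$. By induction the run would never return to $\Sfin$. Hence $s_t\in R$ for all $t\ge N$, and for these $t$,
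\begin{equation}\label{eq:doob}
M_t-M_N+X_N=X_t+\sum_{j=N}^{t-1}D_j .
\end{equation}
The right side is non-negative. So $M_t$ is bounded below, and therefore converges. Since both terms on the right are non-negative, $\sum_jD_j<\infty$, and then $X_t$ converges too. Let $B=\sup_{t\ge N}X_t<\infty$. At each of the infinitely many $t\ge N$ with $s_t\in\Sfin$, we have $D_t\ge c(X_t)\ge c(B)>0$. This contradicts $\sum_jD_j<\infty$.
\end{proof}

\begin{remark}\label{rem:progress}
The proof permits a weaker ranking condition, in the spirit of~\cite{MMKK18}. At $s\in\Inv\cap\Sfin$ and for any action $a$, the strict decrease may be replaced by
\[
\bbX_a\eta(s)\le\eta(s)\quad\text{and}\quad P(s,a)\bigl(|\eta-\eta(s)|\ge c(\eta(s))\bigr)\ge c(\eta(s)).
\]
Suppose a violating run uses this alternative infinitely often. The conditional Borel--Cantelli lemma then gives $|X_{t+1}-X_t|\ge c(B)$ infinitely often, almost surely. This contradicts the convergence of $X_t$. For example, $\eta=x$ with $c\equiv1/2$ then proves that a random walk with standard normal steps reaches $x<0$.
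\end{remark}

\subsection{Unsoundness without Balance}

\begin{lemma}\label{lem:bet}
Suppose that $p$ is not balanced over $\Poly_k$, and let $\varepsilon\in(0,1)$. There is $f\in\Poly_k$ with $\int f\,dp\le0$ and the following property. For independent samples $\xi_1,\xi_2,\ldots$ from $p$, the walk $W_t=\sum_{j=1}^tf(\xi_j)$ reaches $[1,\infty)$ before $(-\infty,-1]$ with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Let $b=\log(1/\varepsilon)$ and $K=e^{2b}$. We first find $g\in\Poly_k$ with
\begin{equation}\label{eq:witness}
\int g\,dp\le0,\qquad\int\min\{e^{-g},K\}\,dp<1 .
\end{equation}
By assumption, some $h\in\Poly_k$ with $\int h^+dp<\infty$ is not $K$-balanced under $p$. If $h$ is integrable, take $g=\lambda(h-\int h\,dp)$ for a $\lambda$ that violates Definition~\ref{def:balanced}. Otherwise $\int h\,dp=-\infty$. Then $g=h+m$ works for a large constant $m$, by bounded convergence.

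Let $f=g/b$, and let $\tau$ be the time at which $W_t$ first leaves $(-1,1)$. By \eqref{eq:witness}, $g$ is not almost surely zero, so $\tau$ is almost surely finite. Also by \eqref{eq:witness},
\[
Y_t=\prod_{j=1}^t\min\{e^{-g(\xi_j)},K\}
\]
is a non-negative supermartingale with $Y_0=1$. For $1\le j<\tau$ we have $|g(\xi_j)|<2b$, so the cap is inactive and $Y_{\tau-1}=e^{-bW_{\tau-1}}$. On the event $W_\tau\le-1$ we therefore have
\[
Y_\tau=\min\bigl\{e^{-bW_\tau},\ e^{-bW_{\tau-1}}e^{2b}\bigr\}\ge e^b .
\]
Since $\bbE Y_\tau\le1$, this event has probability at most $e^{-b}=\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $k\ge1$, let $p$ not be balanced over $\Poly_k$, and let $\varepsilon\in(0,1)$. There is a program MDP over $\{p\}$ with a lazy SSM of individual degree at most $k$, whose Streett pair is violated with probability at least $1-\varepsilon$ under some deterministic scheduler. One can arrange either of the following:
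\begin{enumerate}[label=(\alph*)]
\item $c\equiv1$ and $\Sinf=\emptyset$;
\item the pair is a termination pair.
\end{enumerate}
\end{theorem}

\begin{proof}
For $n\ge1$, let $f_n$ be given by Lemma~\ref{lem:bet} for the error $\varepsilon2^{-n-1}$. Choose integers $1\le N_1\le N_2\le\cdots$ such that, with probability at least $1-\varepsilon2^{-n}$, the walk with steps $f_n(\xi)$ first leaves $(-1,1)$ upwards and does so within $N_n$ steps. Call this event the \emph{success of phase $n$}.

The program variables are $x,y_0,\dots,y_k,z$. At every location the certificate is
\[
\eta=x+\sum_{j=0}^ky_jz^j ,
\]
and we write $v$ for its current value. For $w\in\bbR$, the update $\Bet_n(w)$ sets $x$ to $w$, sets $(y_j)$ to the coefficients of $f_n$, and samples $z$ from $p$. It has at most one non-Dirac factor. Afterwards $\eta=w+f_n(z)$, which has expectation at most $w$.

In both constructions the scheduler works in phases $n=1,2,\ldots$. In phase $n$ it repeats action $n$ until the sum of the values $f_n(z)$ sampled in that phase leaves $(-1,1)$. This sum can be read from the history. Realize the samples of phase $n$ as the $n$-th row of an array of independent samples from $p$. Then all phases succeed with probability at least $1-\varepsilon$. After a failed phase, the scheduler may behave arbitrarily.

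(a) The locations are $\ell_{\mathsf{bet}}$ and $\ell_{\mathsf{pay}}$, and $\Act=\bbN$. The transitions are as follows.
\begin{itemize}
\item At $\ell_{\mathsf{bet}}$ with $v<0$, every action leaves the state unchanged.
\item At $\ell_{\mathsf{bet}}$ with $v\ge0$, action $n\ge1$ performs $\Bet_n(v)$, and action $0$ moves to $\ell_{\mathsf{pay}}$.
\item At $\ell_{\mathsf{pay}}$, every action performs $x\leftarrow x-1$ and moves to $\ell_{\mathsf{bet}}$.
\end{itemize}
Let $\Sfin$ be the states at $\ell_{\mathsf{pay}}$, and let $\Sinf=\emptyset$. The invariant excludes only the states at $\ell_{\mathsf{pay}}$ with $v<0$. Then $\eta$ is a lazy SSM with $c\equiv1$.

Start at $\ell_{\mathsf{bet}}$ with $v=1$, and let the scheduler pass through $\ell_{\mathsf{pay}}$ once after each phase. A successful phase that starts with $v\ge1$ keeps $v>0$ and ends with $v\ge2$. After the payment, $v\ge1$ again. So if all phases succeed, the run visits $\Sfin$ infinitely often.

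(b) There is one location, and $\Act=\{1,2,\ldots\}$. For $v\ge0$ let $c(v)=1/(2N_{\lfloor2v\rfloor+1})$. This function is positive and non-increasing. States with $v<0$ are absorbing and form $\Sinf$. All other states form $\Sfin$, and there action $n$ performs $\Bet_n(v-c(v))$. Then $\eta$ is a lazy SSM with $\Inv=S$.

Start with $v=2$. Suppose that phase $n$ starts with $v\ge(n+3)/2$ and succeeds. While $v\ge n/2$, each step deducts $c(v)\le1/(2N_n)$. The phase has at most $N_n$ steps, and the sum of its bets stays above $-1$. By induction on the steps, $v\ge n/2$ holds throughout, and the deductions total at most $1/2$. The phase therefore ends with
\[
v\ge\frac{n+3}2+1-\frac12=\frac{(n+1)+3}2 .
\]
So if all phases succeed, the run never enters $\Sinf$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Assume (i), and let $\eta$ be a lazy SSM as in (ii). We check the hypothesis of Theorem~\ref{thm:general}. Let $s\in R$ and $a\in\Act$. Since $\bbX_a\eta(s)\le\eta(s)$, the positive part of $\eta$ is integrable under $P(s,a)$. There are three cases for $\eta(s')$.
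\begin{enumerate}
\item If $P(s,a)$ is Dirac, then $\eta(s')$ is constant.
\item If the location is sampled, then $\eta(s')$ is a function on the finite set $L$, under one of finitely many distributions. For each of them, Proposition~\ref{prop:moment} gives one $K$ for all functions on $L$.
\item If a variable is sampled from $p\in Q$, then $\eta(s')=f(\xi)$ with $f\in\Poly_k$ and $\int f^+dp<\infty$. By (i), it is $K$-balanced for a $K$ that depends only on $p$ and $k$.
\end{enumerate}
Take the largest of these finitely many constants. Theorem~\ref{thm:general} gives (ii).

Clearly (ii) implies (iii) and (iv). If (i) fails, then parts (a) and (b) of Theorem~\ref{thm:converse} refute (iii) and (iv), respectively.
\end{proof}

\begin{remark}\label{rem:finite}
One may prefer to require that pre-expectations in Definition~\ref{def:lazy} be finite. Let $j(p)$ be the largest $j\le k$ for which $p$ has a finite $j$-th moment. The $p$-integrable members of $\Poly_k$ are exactly those of $\Poly_{j(p)}$. The same proof then gives Theorem~\ref{thm:main}, with (i) replaced by balance of each $p$ over $\Poly_{j(p)}$. Corollary~\ref{cor:moments} is unaffected, except for the necessity in part (c), which relies on the value $-\infty$. In particular, the counterexamples for part (b) have finite pre-expectations.
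\end{remark}

\section{Extensions and a Limitation}\label{sec:extensions}

\subsection{From Program MDPs to State-Dependent Sampling}

Call a distribution on $\bbR^n$ \emph{log-concave} if it is Dirac or has a log-concave density on an affine subspace. Examples are all multivariate normal distributions and the uniform distributions on convex bodies. We use the following known inequality~\cite{Bobkov00,CW01}. For each $d$ there is $B_d\ge1$ such that $\|f\|_{L^2(\mu)}\le B_d\|f\|_{L^1(\mu)}$ for all log-concave distributions $\mu$ and all polynomials $f$ of total degree at most $d$.

\begin{corollary}\label{cor:logconcave}
Let $\calM$ be an MDP with states $L\times\bbR^n$, where $L$ is finite, and let $\varepsilon\in(0,1]$. Suppose that every $P(s,a)$ is a finite mixture $\sum_iw_i\,\delta_{\ell_i}\times\mu_i$, with all $w_i\ge\varepsilon$ and all $\mu_i$ log-concave. The mixture may depend on $s$ and $a$. If $\calM$ admits a polynomial lazy SSM for a Streett pair, then it satisfies that pair almost surely.
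\end{corollary}

\begin{proof}
Let $d$ bound the total degree of $\eta$. Fix $s$ and $a$, and let $f_i=\eta(\ell_i,\cdot)-\bbX_a\eta(s)$. For $s'\sim P(s,a)$, the variable $Z=\eta(s')-\bbX_a\eta(s)$ satisfies
\[
\|Z\|_2^2\le B_d^2\sum_iw_i\|f_i\|_{L^1(\mu_i)}^2\le\frac{B_d^2}{\varepsilon}\Bigl(\sum_iw_i\|f_i\|_{L^1(\mu_i)}\Bigr)^2=\frac{B_d^2}{\varepsilon}\|Z\|_1^2 .
\]
Apply Lemma~\ref{lem:l1l2} and Theorem~\ref{thm:general}.
\end{proof}

The lower bound on the weights cannot simply be dropped. The counterexample in \cite[Figure~1]{TQZ26} uses mixtures of two Dirac measures, with one weight tending to zero.

\subsection{From One-Dimensional to Lexicographic Certificates}

A \emph{lazy lexicographic SSM}~\cite[Definition~6.2]{TQZ26} for $(\Sfin,\Sinf)$ consists of disjoint measurable sets $S_1,\dots,S_m\subseteq S\setminus\Sinf$ that cover $\Sfin$, together with a lazy SSM for each pair $(S_i,\ \Sinf\cup S_1\cup\dots\cup S_{i-1})$.

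\begin{corollary}
If each component of a lazy lexicographic SSM satisfies the hypothesis of Theorem~\ref{thm:general}, then the MDP satisfies $(\Sfin,\Sinf)$ almost surely. This applies to components of individual degree at most $k$ over a program MDP whose sampling distributions are balanced over $\Poly_k$. It also applies to polynomial components in the setting of Corollary~\ref{cor:logconcave}.
\end{corollary}

\begin{proof}
We argue as in \cite[Proposition~6.1]{TQZ26}. Almost surely a run satisfies all $m$ pairs. If it visits $\Sinf$ finitely often, then by induction on $i$ it visits each $S_i$ finitely often. Hence it visits $\Sfin$ finitely often.
\end{proof}

\subsection{Failure of Positive Recurrence}

Let $T$ count the visits to $\Sfin$ before the first visit to $\Sinf$. Positive recurrence means $\bbE[T]<\infty$, and non-negative SSMs with $c\equiv1$ witness it~\cite{KU26}. Lazy SSMs do not. Our example adapts the coin-tossing loop of \cite[Figure~4]{TZWL24}.

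\begin{proposition}\label{prop:positive}
There is a program MDP with one action, polynomial updates, and a fair coin as its only randomness, that has a linear lazy SSM with $c\equiv1$ for a termination pair and satisfies $\bbE[\log T]=\infty$. With linear updates, one can still have $\bbE[T]=\infty$.
\end{proposition}

\begin{proof}
There are locations $\ell_0,\ell_1,\ell_2$ and variables $x,y$. The initial state is $(\ell_0,0,2)$.
\begin{itemize}
\item At $\ell_0$, set $(x,y)\leftarrow(y,y^2)$, and move to $\ell_1$ or $\ell_2$ with probability $1/2$ each.
\item At $\ell_1$, set $x\leftarrow x-1$ if $x\ge1$, and otherwise move to $\ell_0$.
\item The states at $\ell_2$ are absorbing and form $\Sinf$. All other states form $\Sfin$.
\end{itemize}
Take the invariant $x,y\ge0$, and let $\eta$ be $0$ at $\ell_0$, $x+1$ at $\ell_1$, and $-x-3$ at $\ell_2$. At $\ell_0$ the pre-expectation is $((y+1)+(-y-3))/2=-1$. At $\ell_1$, $\eta$ decreases by at least $1$. So $\eta$ is a lazy SSM with $c\equiv1$.

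For $n\ge1$, the run performs exactly $n$ countdowns with probability $2^{-n-1}$. The last of them starts from $x=2^{2^{n-1}}$. Hence $\bbE[\log_2T]\ge\sum_{n\ge1}2^{-n-1}2^{n-1}=\infty$. If $y^2$ is replaced by $2y$, the same $\eta$ works, and $\bbE[T]\ge\sum_{n\ge1}2^{-n-1}2^n=\infty$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is~\cite{TQZ26}. We take from it lazy SSMs, program MDPs, the decomposition of lexicographic certificates, and the idea of using equivalence of norms on $\Poly_k$. Its predecessor~\cite{TZWL24} introduced stability at negativity. That paper treats linear certificates for termination of linear programs, under a well-behavedness condition that admits normal distributions. Weak non-negativity for lexicographic ranking supermartingales was first studied in~\cite{CGNZZ23}. These works give sufficient conditions for soundness. We know of no earlier necessary and sufficient condition on the sampling distributions.

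Streett supermartingales are due to Abate, Giacobbe and Roy~\cite{AGR24}, and the form used here to Kura and Unno~\cite{KU26}. Complete certificates for $\omega$-regular properties are studied in~\cite{KU26,AGIR26}. Completeness asks which true properties have a certificate, which is separate from the question studied here. Schreuder, Winkler, Kov\'acs and Ong~\cite{SWKO26} handle unbounded sampling for polynomial martingale invariants of linear loops. Their method uses optional stopping and takes moment bounds on the runtime as input. By Proposition~\ref{prop:positive}, lazy certificates do not provide such bounds.

Theorem~\ref{thm:convergence} belongs to a classical line of results on martingales that must converge or oscillate. Davis~\cite{Davis69} proved such a dichotomy under a uniform comparison of the conditional $L^1$ and $L^2$ norms of the increments. Bramson, Quastel and Rosenthal~\cite{BQR04} rediscovered it, and also gave a near-symmetry condition. The finite-moment and log-concave cases of our soundness results could alternatively be based on Davis's theorem. Balance is weaker than his hypothesis (Lemma~\ref{lem:l1l2}) and allows infinite variance (Proposition~\ref{prop:rv}). This weakening is what makes a converse possible.

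Kesten and Maller~\cite{KM97} characterized the random walks that leave a sequence of symmetric intervals upwards with probability tending to one. Proposition~\ref{prop:tail} and Lemma~\ref{lem:bet} are close relatives of their result for a single step distribution, in a form that is uniform over a family of steps. Exponential martingales are the standard tool for such ruin estimates. That fair heavy-tailed games can be combined to make money is due to Durrett, Kesten and Lawler~\cite{DKL91}; see also~\cite{KL92}. Our counterexamples exploit the same phenomenon, with a polynomial template supplying the choice of game and stake.

\section{Conclusion}\label{sec:conclusion}

For lazy SSMs of individual degree at most $k$ over program MDPs, balance of the sampling distributions over $\Poly_k$ is necessary and sufficient for soundness. A finite moment of order $2k$ is the optimal moment assumption. Polynomial certificates can therefore be used with normal, exponential and Poisson sampling, with no change to their defining conditions.

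We have not determined the exact criterion when the \emph{total} degree is bounded by $d$. The certificate in Theorem~\ref{thm:converse} has total degree $k+1$. So balance over $\Poly_d$ is sufficient in that setting, and balance over $\Poly_{d-1}$ is necessary. We also leave open the exact criterion when both restrictions of Theorem~\ref{thm:main} are imposed together, that is, for termination with a constant ranking gap.

\end{document}
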